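# EXPONENTIAL DEPTH SEPARATIONS FOR FOREST CASCADES VIA PARITY SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep forest stacks tree ensembles so that each layer can read earlier predictions. Known separations compare a long cascade with one tree or one forest. They leave open whether a cascade that is already deep gains from one more layer. We show that it can gain a stretched-exponential factor. For every fixed $D$, there are $\kappa>0$ and a task on $m$ inputs that $D+1$ layers solve exactly with $O(m)$ leaves, while $D$ layers with $2^{m^\kappa}$ leaves have accuracy at most $1/2+m^{-\kappa}$. The shallower model may use arbitrary trees and real leaf values, connections between all layers, and $m^\kappa$ scores and score thresholds per layer. The separation follows from a characterization. When the bits of a problem are encoded by suitable halfspaces, each score of a layer is worth exactly one parity query to those bits. For cascades that pass only a class label, we also determine the exact number of layers that a task requires, with matching size bounds.

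## 1 INTRODUCTION

Deep forest feeds the predictions of one tree ensemble to the next (Zhou & Feng, 2019). The design presumes that another layer provides something that more trees cannot. Lyu et al. (2024) supported this with generalized parity functions. Anonymous (2026) treated multi-class problems and positive error: a cascade of $m-1$ trees computes the sum of $m$ inputs modulo $p$ with $O(mp^2)$ leaves, whereas a plurality forest needs $2^{\Omega(\sqrt m)}$ leaves when $p$ is even.

Both lower bounds concern a single layer. Modular addition cannot take the argument much further, because one layer of regression trees can output the integer sum and a second can reduce it modulo $p$. Two questions remain.

*Can each additional layer of forests save an exponential number of leaves?*

*What determines how many layers a task needs?*

We answer both for a family of tasks. Take any function of $k$ signs, and encode each sign as the output of a halfspace. A small weighted forest recovers any one sign. By multiplying linear forms, it also recovers a product of signs, that is, a parity. We prove that, on a suitable distribution, even a stretched-exponentially large forest can do nothing else. The cascade therefore behaves like an algorithm that asks parities in rounds, with one round per layer.

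Our contributions are the following.

- We prove simulations in both directions between forest cascades and parity programs. They preserve depth, width and memory (Theorems 5 and 6).
- We separate every two consecutive depths, with the shallower cascade held to nearly chance accuracy (Theorem 7).
- For cascades that pass a label, we find a sharp depth threshold with matching size bounds, and we extend the hierarchy to polynomially many layers (Theorems 8 and 9).

Table 1: Leaves needed at consecutive depths. Each row has its own task and error tolerance.

| Model | Range of $D$ | $D+1$ layers | $D$ layers |
|---|---|---|---|
| Cascades of width and resolution $\le m^\kappa$ (Theorem 7) | fixed | $O(m)$ | $>2^{m^\kappa}$ |
| Label cascades (Theorem 8) | fixed | $O(m)$ | $2^{\Theta(m^{1/14}\log m)}$ |
| Unweighted label cascades (Theorem 8) | fixed | $m^{O(1)}$ | $m^{\Theta(\log m)}$ |
| Binary label cascades (Theorem 9) | $D\le m^\kappa$ | $O(m^3)$ | $>2^{m^\kappa}$ |

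## 2 RELATED WORK

**Tree ensembles and deep forests.** Statistical benefits of layering were studied by Arnould et al. (2021) and Lyu et al. (2022). We follow Lyu et al. (2024) and Anonymous (2026) in comparing representation sizes. We know of no published exponential separation between $D\ge2$ layers of forests and $D+1$ layers.

**Depth separation.** Eldan & Shamir (2016) and Telgarsky (2016) gave separations for neural networks. For Boolean circuits, Håstad (1986) and Rossman et al. (2015) separate consecutive depths by restrictions that simplify one layer and leave a smaller copy of the target. We use the same overall strategy. Our outer function is pointer chasing, a standard source of round hierarchies (Nisan & Wigderson, 1993; Canonne & Gur, 2017).

**Polynomial threshold functions.** The closest technical work is by Sherstov (2013a;b). He proved that the intersection of two halfspaces can require degree $\Omega(m)$, and that two majorities require degree $\Omega(\log m)$, matching Beigel et al. (1995). Bun & Juvekar (2026) proved an exponential sign-rank bound for such intersections. These results concern exact representation by one sign test. We need an average-case statement about many adaptively chosen tests.

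Our halfspace is a variant of Sherstov's canonical halfspace, and the reduction to a real polynomial in its linear form follows his approach. That signs of real polynomials behave like parities at widely separated scales is classical in real algebraic geometry (Andradas et al., 1996). The symmetrization of Minsky & Papert (1969) does not transfer this fact to our setting, since averaging can change the outcome of an intermediate test. We develop a local symmetrization that preserves signs. It uses the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026), which improves on Kane (2014). That theorem is the only non-elementary result our proofs import.

## 3 PRELIMINARIES

Write $[n]_0=\{0,\dots,n-1\}$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. A *parity* of $\boldsymbol s\in\{\pm1\}^k$ is $\chi_S(\boldsymbol s)=\prod_{i\in S}s_i$. A real function of $\boldsymbol s$ is *regular* if its sign is identically zero or equals $\pm\chi_S$ for some $S$.

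**Definition 1 (Forest cascades).** *A cascade on $\{0,1\}^m$ of depth $D$, width $w$ and resolution $T$ has finite message sets $\mathcal M_0,\dots,\mathcal M_D$, with $\mathcal M_0=\{\mu_0\}$. Layer $t$ contains finitely many trees. Each internal node queries an input coordinate, or asks whether the incoming message lies in a given set. Each leaf holds a vector in $\mathbb R^w$. The score $z_t(\boldsymbol x,\mu)$ is the sum of the leaves reached. The layer also has $T$ affine tests $\phi_{t,i}:\mathbb R^w\to\mathbb R$ and an arbitrary update map $\psi_t$, and it sends*
$$\mu_t=\psi_t\Big(\mu_{t-1},\ \big(\operatorname{sgn}\phi_{t,i}(z_t(\boldsymbol x,\mu_{t-1}))\big)_{i\le T}\Big).$$
*The prediction is $\mu_D$. The leaf complexity $L$ is the total number of leaves.*

Width counts scores; the number of trees is limited only by $L$. Two cases are of particular interest.

- Consider a deep forest with $F$ forests per layer and $p$ classes, whose class vectors are binned with $b$ thresholds per coordinate. It has $w=Fp$ and $T\le Fpb+p^2$. Its messages may retain the binned vectors of all earlier layers.
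- In a *$p$-class label cascade*, each leaf holds $p$ real votes and each layer sends only the winning class. Taking vote differences as scores gives $w=p-1$ and $T=\binom p2$. The cascade is *unweighted* if each leaf casts one vote for one class. This includes the forests and tree cascades of Anonymous (2026) on Boolean inputs.

Random tie-breaking gives a mixture of deterministic cascades, so our lower bounds cover it by averaging.

**Definition 2 (Parity programs).** *A parity program of depth $D$ and width $w$ has input $\boldsymbol s\in\{\pm1\}^k$ and message sets as above. In round $t$, the message $\mu_{t-1}$ selects at most $w$ parities. The next message $\mu_t$ is a function of $\mu_{t-1}$ and their values. The output is $\mu_D$.*

We next encode a sign. Fix an integer $q\ge2$. Put $n_l=q^l$, $M_0=1$, $N_0=2$, and for $l\ge1$,
$$M_l=qn_lM_{l-1},\qquad K_l=4M_l+N_{l-1},\qquad N_l=(32qn_lK_l^2)^2. \tag{1}$$
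For fixed $l$, these numbers are polynomial in $q$.

**Definition 3 (Encoded signs).** *Let $s\in\{\pm1\}$, let $n=n_l$, and let $N\ge N_l$ be even. Draw $\tau\in[n]_0$ and $u_1,\dots,u_{n-1}\in[M_l]_0$ independently and uniformly. Set $u_0=u_n=0$ and*
$$y_j=2u_{j+1}-u_j+s\,\mathbb I(j=\tau),\qquad j\in[n]_0. \tag{2}$$
*Then draw blocks $x_0,\dots,x_{n-1}\in\{0,1\}^N$ independently, with $x_j$ uniform among strings of weight $N/2+y_j$. Their joint law is $\mathcal D_s^{l,N}$. For $\boldsymbol s\in\{\pm1\}^k$, let $\mathcal D_{\boldsymbol s}^{l,N}$ be the product of the laws $\mathcal D_{s_i}^{l,N}$.*

The sign is decoded by the affine form
$$\lambda(x)=1+\sum_{j\in[n]_0}2^j\big(2\|x_j\|_1-N\big).$$
On an encoding of $s$, Eq. (2) telescopes and gives $\lambda(x)=1+s2^{\tau+1}$, which has sign $s$. On every Boolean input, $\lambda(x)$ is an odd integer of absolute value at most $W=2^nN$.

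**Definition 4 (Encoded tasks).** *Fix a function $g$ and a distribution $\nu$ on $\{\pm1\}^k$, a height $H\ge1$, and an odd integer $G\ge3$. Put $N=GN_H$ and $m=kn_HN$. The target on $\boldsymbol x=(x^1,\dots,x^k)\in\{0,1\}^m$ is*
$$c_g(\boldsymbol x)=g\big(\operatorname{sgn}\lambda(x^1),\dots,\operatorname{sgn}\lambda(x^k)\big).$$
*The risk of a cascade is $R(h)=\Pr[h(\boldsymbol x)\ne c_g(\boldsymbol x)]$, where $\boldsymbol s\sim\nu$ and $\boldsymbol x\sim\mathcal D^{H,N}_{\boldsymbol s}$. The risk of a parity program is $R(\pi)=\Pr_{\boldsymbol s\sim\nu}[\pi(\boldsymbol s)\ne g(\boldsymbol s)]$.*

## 4 MAIN RESULTS

Subsections 4.1 and 4.2 give the two simulations. Subsections 4.3 and 4.4 derive the separations.

### 4.1 Upper Bound for Forest Cascades

A parity of decoded signs is the sign of a product of affine forms. Each monomial of that product is a small tree.

**Theorem 5.** *Let $\pi$ be a parity program of depth $D$ and width $w$. Suppose it lists $E$ parities in total, over all rounds and messages, each involving at most $e$ signs. Then $c_\pi$ is computed on all inputs by a cascade of depth $D$, width $w$ and resolution $w$, with the same message sets and at most $E(e+2)(m/k+1)^e$ leaves.*

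The short proof is in Appendix B.

### 4.2 Lower Bound for Forest Cascades

A forest could try to combine two decisions by adding their linear forms. On encoded inputs the two magnitudes are usually far apart, so the larger form hides the smaller. The next theorem shows that more elaborate combinations fail as well.

**Theorem 6.** *Consider any encoded task and any cascade $h$ of depth $D$, width $w$ and resolution $T$ with $L$ leaves. Assume one of the following.*

1. *$H=D$. In this case put $B=1$; the message sets are unrestricted.*
2. *$H=1$, and every message set has at most $B$ elements.*

*Then for every integer $d\ge1$ there is a parity program $\pi$ of depth $D$ and width $w$, with the same message sets, such that*
$$R(h)\ \ge\ R(\pi)-L\Big(\frac3G\Big)^d-\frac{9DBTk^2d}{q}. \tag{3}$$

Theorems 5 and 6 together characterize the attainable risk. Fix $g,\nu,D,w$, take $H=D$ and $G=7$, and let $q\to\infty$, so that $q=m^{\Omega(1)}$. The optimal risk of parity programs is attained with $O(m^k)$ leaves. By Eq. (3) with $d=\lceil\sqrt q\rceil$, allowing $2^{q^{1/3}}$ leaves and resolution $q^{1/3}$ improves it by only $o(1)$.

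The proof has three steps. First, a random restriction turns every score into a polynomial of degree at most $d$. Second, we embed an encoding of height $l-1$ at random into one of height $l$. Under this embedding, each test of the current layer is likely to become a signed parity or a constant. To see this, we pass to a real polynomial by local symmetrization, and observe that one monomial dominates at a random scale. Third, the tests of a layer depend on only $w$ scores, so their parities have rank at most $w$. The smaller encoding remains available for the next layer. Appendix C contains the full proof.

### 4.3 Separation of Consecutive Depths

A parity program cannot follow a chain of random pointers faster than one step per round. Theorem 6 transfers this limitation to forests.

**Theorem 7.** *For every $D\ge1$ there is $\kappa>0$ such that, for all large $m$, some binary concept and distribution on $\{0,1\}^m$ have the following properties.*

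1. *A cascade of depth $D+1$, with width and resolution $O(\log m)$, computes the concept exactly with $O(m)$ leaves.*
2. *Every cascade of depth $D$, with width and resolution at most $m^\kappa$ and at most $2^{m^\kappa}$ leaves, has risk at least $1/2-m^{-\kappa}$.*

Thus a missing layer cannot be replaced by polynomially many forests per layer, even if they have stretched-exponential size. The proof is in Appendix D.

Removing the bound on resolution would settle a major open problem. With unrestricted resolution, a cascade can apply any symmetric function to a list of conjunctions. It then computes all of $\mathsf{ACC}^0$ in quasipolynomial size (Beigel & Tarui, 1994). Our concepts lie in $\mathsf{TC}^0$, so the same lower bound would separate these classes.

### 4.4 Sharp Bounds for Label Cascades

A vote among $p$ classes has $p-1$ free scores, and so it should resolve exactly $p-1$ halfspaces. Define $g_{k,p}(\boldsymbol s)=0$ if all $s_i=1$. Otherwise let $g_{k,p}(\boldsymbol s)$ be the element of $\{1,\dots,p-1\}$ congruent to $\min\{i:s_i=-1\}$ modulo $p-1$. For $p=2$, the encoded task tests membership in an intersection of $k$ halfspaces.

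**Theorem 8.** *Fix $p\ge2$, $k,D\ge1$ and $0\le\epsilon<2^{-k}$. Encode $g_{k,p}$ with uniform $\nu$, height $1$ and odd $G\in[q,2^q]$, so that $m=\Theta(Gq^{13})$. Let $\mathcal C$ be the least number of leaves of a $p$-class label cascade of depth $D$ and risk at most $\epsilon$. The following hold as $q\to\infty$.*

1. *If $D\ge k/(p-1)$, then $\mathcal C=O(m)$. Otherwise $\mathcal C=m^{\Theta(q)}$.*
2. *If $G=2^q-1$ and the cascade must be unweighted, the two bounds become $m^{O(1)}$ and $m^{\Theta(\log m)}$.*

Taking $G\in\{q,q+1\}$ gives the second row of Table 1. Below the threshold, the upper bound is already attained by a single forest. All depths short of $\lceil k/(p-1)\rceil$ therefore need polynomially related sizes, and at that depth the size drops to $O(m)$.

The hierarchy also persists when the depth grows with the dimension.

**Theorem 9.** *Let $\kappa=1/81$. For all large $m$ and every $1\le D\le m^\kappa$, there are a concept and a distribution on $\{0,1\}^m$ with the following properties. A binary label cascade of depth $D+1$ computes the concept with $O(m^3)$ leaves. Every binary label cascade of depth $D$ with at most $2^{m^\kappa}$ leaves has risk at least $1/(4D+4)$.*

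Both theorems are proved in Appendix E.

## 5 CONCLUSION AND FUTURE WORK

**Conclusion.** On encoded tasks, forest cascades have the power of parity programs with the same depth, width and memory. Consequently, one more layer can save a stretched-exponential number of leaves at every fixed depth.

**Future work.** Our exponents are small, and the one in Theorem 7 shrinks exponentially with $D$. The distributions are nonuniform, and the exponential separations use leaf values of widely varying magnitude. It would be useful to find the optimal exponents, and to determine when training finds the compact cascades.

## A PRELIMINARIES

Throughout, $d\ge1$. Polynomials on a Boolean cube are taken to be multilinear, and sets are identified with their indicator vectors.

**Lemma 10 (OpenAI, 2026).** *Let $P$ be a real polynomial of degree at most $d\le r$ on $\{0,1\}^r$, and let $f=\mathbb I(P\ge0)$. For uniform $x$, with $x^{\oplus i}$ denoting $x$ with bit $i$ flipped,*
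$$\sum_{i=1}^r\Pr[f(x)\ne f(x^{\oplus i})]\le8d\sqrt r.$$

**Lemma 11.** *Let $X$ be a uniform $a$-subset of an $n$-set, with $r=\min(a,n-a)\ge1$. Obtain $X'$ by exchanging a uniform element of $X$ for a uniform element outside $X$. If $\deg P\le d$, then $\Pr[\operatorname{sgn}P(X)\ne\operatorname{sgn}P(X')]\le16d/\sqrt r$.*

*Proof.* We may assume $d\le r$. Choose $r$ disjoint ordered pairs of coordinates uniformly, and assign $(b_i,1-b_i)$ to pair $i$. Set all remaining coordinates to $0$ if $a=r$, and to $1$ otherwise. Then $P$ becomes a polynomial of degree at most $d$ in $b\in\{0,1\}^r$. By symmetry, a uniform directed edge of this random cube has the law of $(X,X')$. Apply Lemma 10 to $P$ and to $-P$. □

**Lemma 12 (Sign-preserving symmetrization).** *Let $N,K$ be positive even integers with $6K\le N$, and let $0\le a\le K$. Choose subsets $I,J,S$ of an $N$-set uniformly subject to*
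$$I\cap J=\emptyset,\quad |I|=(N-K)/2,\quad |J|=K,\quad S\subseteq J,\quad |S|=a.$$
*If $\deg P\le d$, then*
$$\Pr\Big[\operatorname{sgn}P(I\cup S)\ne\operatorname{sgn}\sum_{S'\subseteq J,\,|S'|=a}P(I\cup S')\Big]\le\frac{32K^2d}{\sqrt N}.$$

*Proof.* Put $n=(N-K)/2+a$. Draw distinct elements $b_1,\dots,b_n,j_1,\dots,j_K$ uniformly. Write $I_i=\{b_1,\dots,b_i\}$ and $J_i=\{j_1,\dots,j_i\}$. For $0\le i\le K$, $0\le e\le\min(i,a)$ and $X$ disjoint from $J_i$, let
$$P_{i,e}(X)=\sum_{S'\subseteq J_i,\,|S'|=e}P(X\cup S').$$
Define
$$F_{i,e}=P_{i,e}(I_{n-e}),\qquad F'_{i,e}=P_{i,e}(I_{n-e-1}\cup\{j_{i+1}\}),$$
the latter for $i<K$. Splitting the sum according to whether $j_{i+1}\in S'$ gives
$$F_{i+1,e}=F_{i,e}+F'_{i,e-1}. \tag{4}$$
The first term is absent when $e=i+1$, and the second when $e=0$.

Condition on $J_i$. Then $P_{i,e}$ is a fixed polynomial of degree at most $d$ on the complement of $J_i$. Its arguments in $F_{i,e}$ and $F'_{i,e}$ are distributed as in Lemma 11, with $r\ge(N-3K)/2\ge N/4$. The two values therefore have different signs with probability at most $32d/\sqrt N$.

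There are at most $K^2$ such pairs. If the signs agree in every pair, Eq. (4) and induction on $i$ show that every $F_{i,e}$ has the sign of $F_{0,0}$. In particular, $F_{a,a}$ and $F_{K,a}$ have the same sign. These are the two quantities in the statement, with $(I,J,S)=(I_{n-a},J_K,J_a)$. □

**Lemma 13.** *Let $Q$ have degree at most $d$ on $\mathbb R^r$. Let $(v_i,v_i')$, for $i\le r$, be independent pairs. Suppose each is uniform over at least $b$ possibilities whose closed spanning intervals are pairwise disjoint. Then $\Pr[\operatorname{sgn}Q(v)\ne\operatorname{sgn}Q(v')]\le rd/b$.*

*Proof.* Replace $v_i$ by $v_i'$ one coordinate at a time, conditioning on the other pairs. The resulting univariate polynomial is zero or has at most $d$ roots. Its sign thus differs at the endpoints of at most $d$ of the intervals. □

The next lemma is an isolation argument in the style of Klivans & Spielman (2001).

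**Lemma 14.** *Let $F$ have degree at most $d$ on $\mathbb R^k$. Let $\tau_1,\dots,\tau_k$ be independent, each uniform on a set of $q$ integers. With probability at least $1-6k^2d/q$, the function $\boldsymbol s\mapsto F(s_12^{\tau_1},\dots,s_k2^{\tau_k})$ is regular.*

*Proof.* Assume $F(\theta)=\sum_\alpha f_\alpha\theta^\alpha$ is nonzero, and put
$$\Phi(\tau)=\max_{\alpha:f_\alpha\ne0}\big(\log_2|f_\alpha|+\langle\alpha,\tau\rangle\big).$$
On each axis-parallel line, $\Phi$ is convex and piecewise affine with slopes in $\{0,\dots,d\}$. It has at most $d$ breakpoints there. Hence, except with probability $k\cdot6kd/q$, it is affine on all $k$ segments $[\tau-3ke_i,\tau+3ke_i]$, where $e_i$ is the $i$-th unit vector.

In that event, a maximizer $\alpha^*$ at $\tau$ remains a maximizer on every segment. Suppose $\|\alpha-\alpha^*\|_\infty=r\ge1$. Comparing at the appropriate endpoint gives
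$$|f_\alpha|2^{\langle\alpha,\tau\rangle}\le8^{-kr}|f_{\alpha^*}|2^{\langle\alpha^*,\tau\rangle}.$$
There are at most $(2r+1)^k\le3^{kr}$ such $\alpha$, and $\sum_{r\ge1}(3/8)^{kr}<1$. So the monomial $\alpha^*$ determines the sign for every $\boldsymbol s$. That sign is $\operatorname{sgn}(f_{\alpha^*})\prod_i s_i^{\alpha_i^*}$. □

**Lemma 15.** *Let $\zeta:\{\pm1\}^k\to\mathbb R^w$, and let $\phi_1,\dots,\phi_T$ be affine. If every $\phi_i\circ\zeta$ is regular, then their signs are jointly determined by at most $w$ parities.*

*Proof.* Among the parities that occur, choose a maximal family independent over $\mathbb F_2$. Say it comes from $\phi_1,\dots,\phi_r$. This family determines all the signs, and its own signs take every pattern in $\{\pm1\}^r$.

If $r>w$, some nontrivial combination $\sum_{i\le r}\beta_i\phi_i$ is constant. A pattern agreeing with the signs of the nonzero $\beta_i$ makes this constant positive. The opposite pattern makes it negative, a contradiction. □

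## B COMPLETE PROOFS FOR THEOREM 5

Suppose the $j$-th parity asked in round $t$ on message $\mu$ is $\chi_S$. Expand $\prod_{i\in S}\lambda(x^i)$ into at most $(m/k+1)^e$ monomials. For each monomial, add to layer $t$ a tree that checks whether the message is $\mu$ and all variables of the monomial are $1$. If so, it contributes the coefficient to score $j$, and otherwise it contributes zero. This tree has at most $e+2$ leaves.

The sign of score $j$ is now the requested parity. Use the scores themselves as tests, and copy the update rule of $\pi$. □

## C COMPLETE PROOFS FOR THEOREM 6

Write $\mathcal X_l=\{0,1\}^{kn_lN_l}$ and $\mathcal D^l_{\boldsymbol s}=\mathcal D^{l,N_l}_{\boldsymbol s}$. A *substitution* is a map between cubes in which each output bit is a constant or an input bit. Composing a polynomial with a substitution does not increase its degree.

We first reduce size to degree, using a restriction in the spirit of Razborov & Wigderson (1993).

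**Lemma 16.** *There is a random substitution $\sigma:\mathcal X_H\to\{0,1\}^m$ with the following properties.*

1. *For every $\boldsymbol s$, if $\boldsymbol x\sim\mathcal D^H_{\boldsymbol s}$ is independent of $\sigma$, then $\sigma(\boldsymbol x)\sim\mathcal D_{\boldsymbol s}^{H,GN_H}$.*
2. *For every conjunction $C$ of literals, $C\circ\sigma$ has degree greater than $d$ with probability at most $(3/G)^d$.*

*Proof.* Replace each bit by a group of $G$ positions. Put the bit in a uniform *live* position. Pair up the other positions, and fill each pair independently and uniformly with $01$ or $10$. Finally, permute each enlarged block uniformly. The excess of a block's weight over half its length is unchanged, which proves the first property.

For the second, condition on the permutations. We may assume that $C$ is satisfiable and uses distinct variables. Let $Y$ count its literals in live positions, and let $\mathcal E$ be the event that all its other literals are satisfied. The expectation $\mathbb E[\mathbb I(\mathcal E)(G/3)^Y]$ factors over groups.

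Consider a group containing $e\ge1$ literals. If none is live, they are all satisfied with probability at most $1/2$. One is live with probability $e/G$, and then the others meet at least $(e-1)/2$ pairs. The factor of this group is therefore at most
$$\frac12+\frac eG\cdot\frac G3\cdot2^{-(e-1)/2}\le1.$$
Degree greater than $d$ requires both $\mathcal E$ and $Y>d$. Markov's inequality completes the proof. □

The next lemma simplifies one layer at the cost of one unit of height.

**Lemma 17.** *Let $l\ge1$. There is a random pair $(\rho,\Lambda)$ as follows. The map $\rho:\mathcal X_{l-1}\to\mathcal X_l$ is a substitution. The map $\Lambda$ is linear, preserves constants, and sends polynomials on $\mathcal X_l$ to real functions on $\{\pm1\}^k$. For every $\boldsymbol s$ and every $P$ of degree at most $d$:*

1. *If $\boldsymbol x'\sim\mathcal D_{\boldsymbol s}^{l-1}$ is independent of $\rho$, then $\rho(\boldsymbol x')\sim\mathcal D^l_{\boldsymbol s}$.*
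2. *For every $\boldsymbol x'$ in the support of $\mathcal D_{\boldsymbol s}^{l-1}$,*
$$\Pr[\operatorname{sgn}P(\rho(\boldsymbol x'))\ne\operatorname{sgn}(\Lambda P)(\boldsymbol s)]\le3kd/q.$$
3. *$\Lambda P$ is regular with probability at least $1-6k^2d/q$.*

*Proof.* Write $n,M,K,N$ for the parameters at level $l$, and $n',M',N'$ for those at level $l-1$. The construction is carried out independently for each of the $k$ encodings. We omit that index when possible.

**Step 1: the substitution.** Draw $\hat\tau$ uniformly from the $q$ multiples of $n'$ in $[n]_0$. For $0<j<n$, independently draw $v_j$ uniformly from the $qn$ multiples of $M'$ in $[M]_0$. Set $r_j=0$ if $\hat\tau<j<\hat\tau+n'$. For the other $0<j<n$, draw $r_j$ independently and uniformly from $[M']_0$. Put $\hat u_j=v_j+r_j$ and $\hat u_0=\hat u_n=0$.

Block $j$ of $\rho(\boldsymbol x')$ is made of three parts.

- The first has $N'$ bits. It is the block $x'_{j-\hat\tau}$ if $\hat\tau\le j<\hat\tau+n'$, and a fixed string of weight $N'/2$ otherwise.
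- The second has $4M$ bits, of which the first $2M+2\hat u_{j+1}-\hat u_j$ are ones and the rest are zeros.
- The third is a fixed string of length $N-K$ and weight $(N-K)/2$.

Apply an independent uniform permutation to each block. Let $J_j$ be the $K$ positions then occupied by the first two parts.

Suppose $\boldsymbol x'$ arises from $(\tau',u')$ in Definition 3, and extend $u'$ by zero outside its range. Set
$$\tau=\hat\tau+\tau',\qquad u_j=\hat u_j+u'_{j-\hat\tau}.$$
With $y_j$ given by Eq. (2), block $j$ has weight $N/2+y_j$, and $K/2+y_j$ of its ones lie in $J_j$. If $(\tau',u')$ is uniform, then so is $(\tau,u)$. The permutations make the blocks independent and uniform given their weights. This proves property 1.

**Step 2: the linear map.** In $P$, substitute the values of the third parts. Replace each remaining monomial by the product, over all blocks, of
$$\binom{K/2+y_j}{e_j}\Big/\binom K{e_j},$$
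where $e_j$ is the number of its variables in $J_j$. This gives a polynomial $\bar P(y)$ of degree at most $d$ in $kn$ real variables. It depends only on $P$ and the permutations. For integers $|y_j|\le K/2$, it is the average of $P$ over all placements of $K/2+y_j$ ones in each $J_j$.

For each encoding, introduce real variables $a_1,\dots,a_{n-1},\theta$. Put $a_0=0$ and $a_n=\theta/2^n$, and substitute $y_j=2a_{j+1}-a_j$ into $\bar P$. Call the result $Q(a,\theta)$. Define
$$(\Lambda P)(\boldsymbol s)=Q(v,\boldsymbol s2^{\hat\tau}),\qquad\text{where }\boldsymbol s2^{\hat\tau}=(s_i2^{\hat\tau_i})_{i\le k}.$$
This map is linear and preserves constants. The polynomial $Q(v,\cdot)$ is independent of $\hat\tau$, so Lemma 14 proves property 3.

**Step 3: preservation of the sign.** Fix $\boldsymbol x'$ and a choice of $(\tau',u')$ that generates it. We make three comparisons.

First, condition on $\hat\tau,v,r$, which fixes $y$. Average $P$ over the sets $J_j$, one block at a time. For the current block, condition also on the permutations of all other blocks. The partially averaged function is then a fixed polynomial of degree at most $d$ in the current block, so Lemma 12 applies. By Eq. (1),
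$$\Pr[\operatorname{sgn}P(\rho(\boldsymbol x'))\ne\operatorname{sgn}\bar P(y)]\le kn\cdot\frac{32K^2d}{\sqrt N}=\frac{kd}q. \tag{5}$$

Second, let $\xi_j=s2^{\tau-j}\,\mathbb I(j>\tau)$. Then $2\xi_{j+1}-\xi_j=s\,\mathbb I(j=\tau)$, with $\xi_0=0$ and $\xi_n=s2^\tau/2^n$. Hence
$$\bar P(y)=Q(u+\xi,\boldsymbol s2^\tau).$$
Condition on everything except $v$. For $0<j<n$, the shift $u_j+\xi_j-v_j$ is fixed and lies in $[-1/2,M'-1/2]$. The $qn$ values of $v_j$ are spaced $M'$ apart, so the intervals in Lemma 13 are disjoint. Thus
$$\Pr[\operatorname{sgn}\bar P(y)\ne\operatorname{sgn}Q(v,\boldsymbol s2^\tau)]\le\frac{knd}{qn}=\frac{kd}q. \tag{6}$$

Third, condition on $v$ and the permutations. Since $0\le\tau_i'<n'$, the intervals between $s_i2^{\hat\tau_i}$ and $s_i2^{\hat\tau_i+\tau'_i}$ are disjoint for the $q$ values of $\hat\tau_i$. Lemma 13 gives
$$\Pr[\operatorname{sgn}Q(v,\boldsymbol s2^\tau)\ne\operatorname{sgn}Q(v,\boldsymbol s2^{\hat\tau})]\le\frac{kd}q. \tag{7}$$
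Adding Eqs. (5)–(7) proves property 2. □

**Proof of Theorem 6.** Draw $\sigma$ from Lemma 16 and $(\rho_l,\Lambda_l)$, for $1\le l\le H$, from Lemma 17, all independently. For each $\boldsymbol s$, the law $\mathcal D^0_{\boldsymbol s}$ is concentrated on one point $\boldsymbol x^{(0)}$. Put $\boldsymbol x^{(l)}=\rho_l(\boldsymbol x^{(l-1)})$ and $\boldsymbol x=\sigma(\boldsymbol x^{(H)})$. Then $\boldsymbol x$ has the task's input law given $\boldsymbol s$.

**Step 1: low-degree scores.** Reaching a leaf is a condition on the message together with a conjunction $C$ of input literals. Let $Z_{t,\mu}$ be $z_t(\sigma(\cdot),\mu)$ with all leaves satisfying $\deg(C\circ\sigma)>d$ omitted. It is a vector of polynomials of degree at most $d$. By Lemma 16, no leaf is omitted except with probability $L(3/G)^d$.

**Step 2: a random parity program.** Assign to layer $t$ the level $l=D-t+1$ in case 1, and $l=1$ in case 2. Define, coordinatewise,
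$$\zeta_{t,\mu}=\Lambda_l\big(Z_{t,\mu}\circ\rho_H\circ\dots\circ\rho_{l+1}\big),$$
where the composition of the $\rho$'s is empty if $l=H$. Call $(t,\mu)$ *good* if all $T$ functions $\phi_{t,i}\circ\zeta_{t,\mu}$ are regular.

At a good pair, the program $\pi$ applies $\psi_t$ to $\mu$ and the signs of these functions at $\boldsymbol s$. By Lemma 15, this takes at most $w$ parities. At any other pair, it sends a fixed message. Thus $\pi$ is a parity program with the required depth, width and message sets, and its construction does not depend on $\boldsymbol s$.

**Step 3: comparison with the cascade.** Fix $\boldsymbol s$ and a pair $(t,\mu)$. Condition on all randomness other than $(\rho_l,\Lambda_l)$. This fixes $\boldsymbol x^{(l-1)}$ and the $T$ polynomials $\phi_{t,i}\circ Z_{t,\mu}\circ\rho_H\circ\dots\circ\rho_{l+1}$. Since $\Lambda_l$ is linear and preserves constants, it commutes with the tests. By Lemma 17, except with probability $9Tk^2d/q$, the pair is good and
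$$\operatorname{sgn}\phi_{t,i}\big(Z_{t,\mu}(\boldsymbol x^{(H)})\big)=\operatorname{sgn}\phi_{t,i}\big(\zeta_{t,\mu}(\boldsymbol s)\big)\quad\text{for all }i. \tag{8}$$

In case 2, take a union bound over the at most $DB$ pairs. In case 1, the message with which $\pi$ enters round $t$ depends only on $\boldsymbol s$, $\sigma$ and the levels above $l$. It is therefore fixed by the conditioning. Apply the estimate to this message alone, and take a union bound over the $D$ rounds.

Suppose no leaf is omitted, and every pair visited by $\pi$ is good and satisfies Eq. (8). By induction on $t$, the cascade and the program then send the same messages. Hence, for every $\boldsymbol s$,
$$\Pr[h(\boldsymbol x)\ne\pi(\boldsymbol s)]\le L(3/G)^d+9DBTk^2d/q.$$
Average over $\boldsymbol s\sim\nu$, using $c_g(\boldsymbol x)=g(\boldsymbol s)$. Any realization of $\pi$ whose risk is at most the mean satisfies Eq. (3). □

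## D COMPLETE PROOFS FOR THEOREM 7

Let $A=2^r$, and call the elements of $\{\pm1\}^r$ *nodes*. For each level $1\le t\le D$ and node $a$, the input contains a pointer $s_{t,a}\in\{\pm1\}^r$. At level $D+1$ it contains one sign $s_{D+1,a}$ per node. From a fixed node $a_0$, put $a_t=s_{t,a_{t-1}}$ and $g(\boldsymbol s)=a_{D+1}$. Thus $k=(Dr+1)A$. Let $\nu$ be uniform. The following is a standard pointer-chasing argument.

**Lemma 18.** *Every parity program of depth $D$ and width $w$ has risk at least $1/2-D^2w/A$.*

*Proof.* View parities as linear forms over $\mathbb F_2$. Let $\mathcal K_t$ consist of the answers in rounds up to $t$ and all variables at levels up to $t$. Delete those variables from the forms asked in rounds up to $t$, and let $U_t$ be the span of the resulting forms. Then $\dim U_t\le tw$, and $U_{t+1}$ is determined by $\mathcal K_t$. Given $\mathcal K_t$, the remaining variables are uniform subject to prescribed values of the forms in $U_t$.

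Call a node $a$ *exposed at time $t$* if some nonzero form in $U_t$ involves only the variables of $s_{t+1,a}$. Nonzero forms with disjoint supports are independent, so at most $tw$ nodes are exposed.

Let $\mathcal E_t$ be the event that $a_t$ is not exposed at time $t$. It is determined by $\mathcal K_t$, and on it $a_{t+1}$ is uniform given $\mathcal K_t$. Hence $\Pr[\mathcal E_t\setminus\mathcal E_{t+1}]\le(t+1)w/A$ for $t<D$. Since $\mathcal E_0$ always holds, $\mathcal E_D$ fails with probability at most $D^2w/A$. On $\mathcal E_D$, the target is uniform given $\mathcal K_D$, which determines the output. □

**Proof of Theorem 7.** Encode $g$ with $H=D$, $G=7$ and $q=A^7$. By Eq. (1), the dimension is at most $A^C$ for some $C=C(D)$. Given $m$, take the largest power of two $A$ with $A^C\le m$, and fill the unused coordinates with zeros. Put $\kappa=1/(3C)$. For large $m$, we have $k\le A^2$ and $m^\kappa\le(2A)^{1/3}\le\sqrt A$.

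Following the pointers is a parity program of depth $D+1$ and width $r$. It lists at most $k$ parities, each of one sign. Theorem 5 gives the first claim.

For the second claim, apply case 1 of Theorem 6 with $d=A$, followed by Lemma 18:
$$R(h)\ge\frac12-\frac{D^2}{\sqrt A}-2^{\sqrt A-A}-\frac{9D}{A^{3/2}}\ge\frac12-(2A)^{-1/3}\ge\frac12-m^{-\kappa}$$
for large $m$. □

## E COMPLETE PROOFS FOR THEOREMS 8 AND 9

**Proof of Theorem 8.** Write $\lambda_i=\lambda(x^i)$. Recall that $1\le|\lambda_i|\le W$. Here $\log W=O(q)$, because $G\le2^q$.

**Step 1: enough layers.** Suppose $D(p-1)\ge k$, and put $\lambda_i=1$ for $i>k$. A layer that receives a nonzero label repeats it. Otherwise, including at the first layer, layer $t$ sets $\lambda'_j=\lambda_{(t-1)(p-1)+j}$ and uses the votes
$$V_i=\sum_{1\le j<i}(2W)^{p-j}\lambda'_j,\qquad 1\le i\le p,$$
where $i=p$ stands for class $0$. For $i<i'$, the first term of $V_{i'}-V_i$ dominates, so this difference has the sign of $\lambda_i'$. The unique winner is therefore the first $i$ with $\lambda_i'<0$, or class $0$ if there is none. The votes are affine, so the cascade computes the target with $O(m)$ leaves.

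**Step 2: one layer.** We use the construction of Newman (1964) and Beigel et al. (1995). Let
$$F(\theta)=\prod_{j=0}^{\lceil\log_2W\rceil}(\theta+2^j)^{2k}.$$
For $1\le\theta\le W$, some $2^j$ lies in $[\theta,2\theta]$, and so $0\le F(-\theta)\le9^{-k}F(\theta)$. Give class $b$ the vote
$$V_b=\sum_{\boldsymbol s:\,g_{k,p}(\boldsymbol s)=b}\ \prod_{i=1}^kF(s_i\lambda_i).$$
The term with the true signs exceeds the sum of all other terms, so the correct class wins. The votes have degree $O(q)$. One tree per monomial gives $m^{O(q)}$ leaves, and any further layers copy the label.

**Step 3: too few layers.** Suppose $D(p-1)<k$. On the all-ones input, a parity program of depth $D$ and width $p-1$ asks fewer than $k$ parities. Some other input gives the same answers and has a different label. The program's risk is thus at least $2^{-k}$.

Put $\gamma=2^{-k}-\epsilon$. Apply case 2 of Theorem 6 with $B=p$, $T\le p^2$ and $d=\lfloor\gamma q/(18Dp^3k^2)\rfloor$. It gives $L\ge(\gamma/2)(G/3)^d$. Since $m=O(G^{14})$, this is $m^{\Omega(q)}$. The first conclusion follows.

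**Step 4: unweighted votes.** If $G=2^q-1$, then $q=\Theta(\log m)$ and $W=m^{O(1)}$. The lower bound of Step 3 still applies. The votes in Steps 1 and 2 have integer coefficients, whose absolute values sum to $m^{O(1)}$ and $m^{O(\log m)}$, respectively.

To implement a coefficient $+1$ on a conjunction $C$ for class $b$, use $p$ trees. The $a$-th tree votes for $b$ if $C$ holds, and for class $a$ otherwise. Up to an amount common to all classes, this adds $p\,\mathbb I(C)$ to class $b$. A coefficient $-1$ is equivalent to $+1$ for every other class. Repeating these trees according to the coefficients proves the second conclusion. □

**Proof of Theorem 9.** Write signs additively in $\mathbb F_2$. The input is $(\alpha_1,\dots,\alpha_D,\beta_0,\dots,\beta_D)$, so $k=2D+1$. Let $J$ be the last index with $\alpha_J=1$, or $0$ if there is none, and put $g=\beta_J$. Under $\nu$, the index $J$ is uniform on $\{0,\dots,D\}$, $\alpha_j=\mathbb I(j=J)$, and $\beta$ is independent and uniform.

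**Step 1: the upper bound.** Put $\beta_{D+1}=0$, and compute
$$b_0=\beta_0+\beta_1,\qquad b_t=\beta_t+\beta_{t+1}+(1+\alpha_t)b_{t-1}\quad(1\le t\le D).$$
By induction, $b_t+\beta_{t+1}$ is the bit selected by $\alpha_1,\dots,\alpha_t$. Hence $b_D=g$. Given $b_{t-1}$, the bit $b_t$ is a parity of at most three variables, possibly negated. Theorem 5 gives a binary label cascade of depth $D+1$ with $O(m^3)$ leaves.

**Step 2: parity programs.** A program of depth $D$ and width $1$ with binary messages satisfies $\mu_t=f_t+e_t\mu_{t-1}$ for affine functions $f_t,e_t$, with $e_1=0$. Classify inputs by the last $t$ at which $e_t$ vanishes. This partitions them into at most $D$ affine subspaces, and the output is affine on each.

Fix one subspace. For each $J$, its slice in $\beta$ is either empty or a coset of one fixed linear subspace. Let $U$ be the annihilator of that linear subspace, with $r=\dim U$. Let $f$ be the part of the output that is linear in $\beta$. On a nonempty slice, the output is correct exactly half the time unless the coordinate form $\beta_J$ lies in $f+U$. At most $r+1$ coordinate forms do so.

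The subspace therefore contributes at most $(r+1)2^{-r}/(D+1)\le1/(D+1)$ to $\Pr[\text{correct}]-\Pr[\text{incorrect}]$. Summing over the subspaces gives $R(\pi)\ge1/(2D+2)$.

**Step 3: cascades.** Put $A=\lfloor m^{1/80}\rfloor$, so that $A\ge m^\kappa$ for large $m$. Encode $g$ with $H=1$, $G=7$ and $q=A^6$. The dimension is $O(kq^{13})=O(A^{79})$, which is at most $m$ for large $m$; fill the remaining coordinates with zeros.

Apply case 2 of Theorem 6 with $B=2$, $T=1$ and $d=3A$. For $D\le A$ and $L\le2^A$, the two error terms sum to $O(A^{-2})$. This is at most $1/(4D+4)$ for large $m$. Step 2 then gives $R(h)\ge1/(4D+4)$. □
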